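# On Perfect Selective Classification from Exact Soft Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier is *perfect* if it never errs on the points it accepts. With binary labels, perfect learning admits no distribution-free coverage guarantee even for linear classifiers. We show that such a guarantee holds for deep networks of known architecture, provided that each training point carries the exact real-valued score of the target and that the target's weights avoid a fixed set of measure zero. The result covers all networks built from integer polynomials and softmax gates whose logits vanish at zero weights. These include sigmoid and tanh networks on fixed-point inputs, LSTMs, and transformers with SiLU units and no normalization layers. On any input sequence, the consistent selective strategy makes no errors and rejects a number of points polynomial in the network size. Its coverage after $m$ examples is therefore $1-\mathrm{poly}(\text{size})/m$ under every distribution. For scores that are rational functions of degree $D$ in $p$ parameters, we prove the sharp bound $p(1+\log_2D)$ for almost every target. Exceptional targets and ReLU units can each force exponentially many rejections. All bounds are information-theoretic.

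**Keywords:** selective classification, perfect learning, soft labels, eluder dimension, Ax–Schanuel theorem

## 1. Introduction

This paper asks whether a rich hypothesis class can be learned with no errors at all, if the learner may reject a small part of the domain. El-Yaniv and Wiener (2010) called this task *perfect learning*. They showed that the best strategy for it is the *consistent selective strategy* (CSS), which accepts a point when all hypotheses consistent with the sample agree on it. They also found two obstacles. For a finite class $\mathcal F$, the rejection rate can be of order $|\mathcal F|/m$, whereas the error of standard learning is at most of order $\log|\mathcal F|/m$. For linear classifiers, some distributions force zero coverage at every sample size. Among their open questions is whether useful guarantees exist for other natural classes.

For binary labels and arbitrary distributions, the answer has turned out to be mostly negative. The rejection rate is governed by the star number (Hanneke, 2016), which is infinite, or exponential in the dimension, for most classes of interest. Permitting a few errors does little to help linear classifiers in the worst case (Jiang, 2026). A guarantee for neural networks must therefore rest on distributional assumptions or on more informative examples.

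We follow the second route. A natural source of noise-free data is another classifier, as in distillation (Hinton et al., 2015). Such a teacher supplies a *soft label*, the real number whose sign is the class. Soft labels trivialize linear classification, but by themselves they do not rescue nonlinear models. A sigmoid network with one hidden layer can reproduce a constant score at all but one vertex of the Boolean cube and take the opposite sign at that vertex.

Our main result is that, for a large family of smooth networks, this obstruction is confined to a null set of targets. For every other target, exact soft labels give perfect learning with polynomial sample complexity, simultaneously for all input distributions. We make no identifiability assumption, and the sample need not come close to determining the network.

## 2. Soft Labels: Preliminary Definitions

Let $\mathcal X$ be a countable domain and let $\Theta\subseteq\mathbb R^p$. A *model* assigns to each $x\in\mathcal X$ a *score* $f_x:\Theta\to\mathbb R$. A parameter $\theta$ classifies $x$ as $+1$ if $f_x(\theta)\ge0$, and as $-1$ otherwise. The learner knows the model but not the target $\theta^*\in\Theta$. It observes a sample $S_m=\{(x_i,f_{x_i}(\theta^*))\}_{i=1}^m$.

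**Definition 1 (consistent selective strategy)** *The* version space *of $S_m$ is the set of $\theta\in\Theta$ with $f_{x_i}(\theta)=f_{x_i}(\theta^*)$ for all $i\le m$. If all its members classify $x$ alike, CSS outputs their common class. Otherwise it rejects $x$. The* coverage *$\Phi_m$ under a distribution $P$ is the probability of the accepted set.*

The version space contains $\theta^*$, so CSS never errs. We control its coverage through the eluder dimension of Russo and Van Roy (2013), taken at scale zero and centered at the target as in Foster et al. (2021).

**Definition 2 (eluding sequence)** *A sequence $x_1,\dots,x_s$ is* eluding *at $\theta^*$ if for every $t\le s$ there is $\theta^{(t)}\in\Theta$ such that*
$$f_{x_i}(\theta^{(t)})=f_{x_i}(\theta^*)\quad(i<t),\qquad f_{x_t}(\theta^{(t)})\ne f_{x_t}(\theta^*).$$
*We write $E(\theta^*)$ for the supremum of the lengths of such sequences.*

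**Definition 3 (softmax network)** *A* gate *with* logits *$u_1,\dots,u_l$ has the* outputs *$a_j=e^{u_j}/\sum_ie^{u_i}$. A model with $\Theta=\mathbb R^p$ is a* softmax network *with bounds $k,D,H\ge1$ if each $f_x$ is computed by a list of gates, which may depend arbitrarily on $x$, subject to the following conditions.*

1. *Each logit is a polynomial in $\theta$ and the outputs of earlier gates. The score is a polynomial in $\theta$ and all gate outputs.*
2. *Each of these polynomials has degree at most $D$ and integer coefficients whose absolute values sum to at most $H$.*
3. *The list has at most $k$ logits in total.*
4. *Each logit, as a function of $\theta$, vanishes at $\theta=0$.*

*The* size *of the network is $\kappa=p+k+D+\log_2H$.*

The sigmoid of $u$ is an output of the gate with logits $(u,0)$. The SiLU activation is $u$ times this output, and $\tanh u$ is the difference of the outputs for $(u,-u)$. Definition 3 therefore covers fully connected, convolutional, residual and recurrent networks with these activations, as well as LSTMs. Their inputs must be integer or fixed-point vectors of bounded length and precision. Weight sharing is unrestricted.

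The definition also covers transformers with learned embeddings, softmax attention, feed-forward blocks with these activations, and no normalization layers. Each layer adds only a constant to the degree of the residual stream in $\theta$ and the gate outputs, and fixed scale factors can be absorbed into the weights. In all these examples, $\kappa$ is polynomial in the number of weights and units, the sequence length and the number of input bits.

**Lemma 4 (from eluding sequences to coverage)** *Suppose that $E(\theta^*)\le s$. Then CSS, run online on any input sequence, rejects at most $s$ times, even if it sees soft labels only for rejected points. For an i.i.d. sample from any $P$ we have $\mathbf E[\Phi_m]\ge1-s/(m+1)$, and with probability at least $1-\delta$,*
$$\Phi_m\ \ge\ 1-\frac2m\Big(s\ln2+\ln\frac1\delta\Big).\tag{1}$$

**Proof** The rejected points form an eluding sequence, which gives the first claim. In the i.i.d. case, $\rho_t=1-\Phi_t$ is nonincreasing. The sum $\sum_{t=0}^m\mathbf E[\rho_t]$ is the expected number of rejections among $m+1$ points, so $\mathbf E[\rho_m]\le s/(m+1)$.

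Let $Z\le s$ count the rejections among the first $m$ points. By successive conditioning, $2^{-Z}\prod_{t<m}(1-\rho_t/2)^{-1}$ has mean one. It is at least $2^{-s}e^{m\rho_m/2}$, so Markov's inequality gives (1). ■

## 3. Contributions

We begin with scores that are rational functions of the parameters, of degree at most $D$. Theorem 6 shows that almost every target satisfies
$$E(\theta^*)\le p\,(1+\log_2D),$$
and this bound is attained. For polynomial scores, the usual linearization argument gives $\binom{p+D}{D}$.

The improvement comes from symmetry. A surprising example may lower the dimension of the complexified version space, and this happens at most $p$ times. Otherwise it removes some of the components, of which there may be exponentially many. At an exceptional target they can be removed one at a time. At a generic target they are Galois conjugates, and an example that removes one must remove at least half.

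Our main result, Theorem 8, is that in every softmax network almost every target satisfies
$$E(\theta^*)\le\kappa^{c},$$
where $c$ is an absolute constant. The exceptional null set depends only on $p$. Corollary 9 turns this into a coverage guarantee for every distribution.

The difficulty is that each new input introduces new exponentials, so the scores do not lie in a field of bounded transcendence degree. We prove that everything they reveal is nevertheless generated, by repeated exponentiation, from subfields of one small field. That field is built from at most $p$ of the inputs. The Ax–Schanuel theorem then shows that competing parameters act as elements of a group, and Lagrange's theorem restores the halving.

Finally, Theorem 21 shows that the polynomial guarantee fails if soft labels are replaced by binary ones, if ReLU units are allowed, or if exceptional targets are included.

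## 4. Perfect Learning with Rational Scores

A rational function has *degree at most $D$* if it is a ratio of two polynomials of degree at most $D$.

**Lemma 5 (degree bound)** *Let $\mathbb F$ have characteristic zero. Let $g_1,\dots,g_r\in\mathbb F(z_1,\dots,z_n)$ be algebraically independent and of degree at most $D$. Every algebraic extension $F$ of $\mathbb F(g)$ inside $\mathbb F(z)$ satisfies $[F:\mathbb F(g)]\le D^r$.*

**Proof** Complete $g$ to a transcendence basis by a tuple $z'$ of $n-r$ coordinates. Then
$$[F:\mathbb F(g)]=[F(z'):\mathbb F(g,z')]\le[\mathbb F(z):\mathbb F(g,z')].$$
The last degree counts the points in a general fiber of the map $(g,z')$. These points are isolated solutions of $r$ equations of degree at most $D$ and $n-r$ linear equations. By Bézout's inequality there are at most $D^r$ of them. ■

**Theorem 6 (rational scores)** *Suppose that every $f_x$ is a real rational function of degree at most $D$ whose denominator has no zero in $\Theta$. Then $E(\theta^*)\le p(1+\log_2D)$ for Lebesgue-almost every $\theta^*\in\Theta$.*

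**Proof** Let $\mathbb F$ be the countable field generated by all coefficients. Almost every $\theta^*$ has coordinates that are algebraically independent over $\mathbb F$. Take an eluding sequence at such a target, write $f_t=f_{x_t}$, and put $F_t=\mathbb F(f_1,\dots,f_t)$.

Suppose that $f_t\in F_{t-1}$. Then $f_t\,B(f_1,\dots,f_{t-1})=A(f_1,\dots,f_{t-1})$ for polynomials $A,B$ over $\mathbb F$, where $B(f_1,\dots,f_{t-1})$ is a nonzero rational function. This function does not vanish at $\theta^*$. Any parameter matching the first $t-1$ scores therefore matches the next one, a contradiction. Hence $F_t\ne F_{t-1}$ for all $t$.

Let $G_t$ be generated over $\mathbb F$ by those $f_i$, $i\le t$, that are transcendental over $F_{i-1}$. There are at most $p$ such steps, and they leave $[F_t:G_t]$ unchanged. Every other step at least doubles this degree. By Lemma 5 it never exceeds $D^p$, so there are at most $p\log_2D$ other steps. ■

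**Remark 7 (tightness)** Let $D=2^b$. Consider the scores $\mathsf T_{2^j}(\theta_i)$ for $i\le p$ and $0\le j\le b$, where $\mathsf T_n(\cos\alpha)=\cos n\alpha$. Let $\theta^*\in(-1,1)^p$ have no zero score, and for each $i$ present $j=b,b-1,\dots,0$. Replacing $\theta_i^*=\cos\alpha$ by $\cos(\alpha+\pi/2^j)$ preserves all earlier scores and reverses the current sign. Thus CSS rejects all $p(1+\log_2D)$ inputs.

## 5. Perfect Learning with Softmax Networks

**Theorem 8 (polynomially many rejections)** *There is an absolute constant $c$, and for each $p$ a Lebesgue null set $\mathcal Z_p\subset\mathbb R^p$, with the following property. In every softmax network with $p$ parameters and size $\kappa$, every target $\theta^*\notin\mathcal Z_p$ satisfies $E(\theta^*)\le\kappa^c$.*

Lemma 4 gives the following consequence.

**Corollary 9 (guaranteed coverage)** *Consider a softmax network of size $\kappa$ and a target $\theta^*\notin\mathcal Z_p$. Given exact soft labels, CSS never errs, and it rejects at most $\kappa^c$ points of any input sequence. For every distribution $P$, with probability at least $1-\delta$,*
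$$\Phi_m\ge1-\frac2m\Big(\kappa^c\ln2+\ln\frac1\delta\Big).$$

The rest of this section proves Theorem 8. All implied constants are absolute. We call a number *moderate* if its absolute value is at most $2^{\kappa^{O(1)}}$.

### 5.1 From Competing Parameters to Function Fields

The first lemma, proved in the appendix, replaces a competing parameter by a local symmetry of the observed scores.

**Lemma 10 (local symmetries)** *Let $F:\mathbb R^p\to\mathbb R^n$ be real analytic. For almost every $\theta$, and every $\theta'$ with $F(\theta')=F(\theta)$, there is a local analytic diffeomorphism $\sigma$ with $\sigma(\theta)=\theta'$ and $F\circ\sigma=F$ near $\theta$.*

Only countably many functions on $\mathbb R^p$ occur as scores of softmax networks. Let $\mathcal Z_p$ be the union of the exceptional sets of Lemma 10 over all finite tuples of them. Fix $\theta^*\notin\mathcal Z_p$ and an eluding sequence with scores $f_1,\dots,f_s$. For each $t$ we obtain a local diffeomorphism $\sigma_t$, defined near $\theta^*$, such that
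$$f_i\circ\sigma_t=f_i\quad(i<t),\qquad f_t\circ\sigma_t\ne f_t.\tag{2}$$

From now on $\theta_1,\dots,\theta_p$ denote the coordinate functions. We work in the field $\mathcal M$ of quotients of real analytic germs at $\theta^*$. For a subfield $K$, we write $\overline K$ for its algebraic closure inside a fixed algebraic closure of $\mathcal M$. Spans, linear maps and transcendence degrees are over $\mathbb Q$ unless stated otherwise.

Call an index $t$ *basic* if $df_t$ is not an $\mathcal M$-linear combination of $df_1,\dots,df_{t-1}$. Let $r_t$ be the number of basic indices up to $t$. List the basic scores in order and append coordinate functions, to obtain $y_1,\dots,y_p$ with
$$\Delta=\det(\partial y_i/\partial\theta_j)\ne0\quad\text{in }\mathcal M.$$
Let $\partial_1,\dots,\partial_p$ be the partial derivatives with respect to $y_1,\dots,y_p$. They are commuting derivations of $\mathcal M$, and $\partial_if_t=0$ for $i>r_t$.

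Let $\Lambda$ be the additive group generated by all logits of $f_1,\dots,f_s$, and let $U$ be its span. Let $U_0$ be the span of the logits of the basic scores, so that $\dim U_0\le pk$. Put $\Lambda_0=\Lambda\cap U_0$. For a subgroup $A\subseteq U$, write
$$e^A=\{e^u:u\in A\},\qquad L(A)=\mathbb Q(\theta,e^A),\qquad L=L(U).$$

List all logits, one score at a time and in order of computation, starting with the basic scores. Each logit is a rational function of $\theta$ and the exponentials of earlier logits. Hence $U_0\subset L(\Lambda_0)$ and $U\subset L(\Lambda)$. The list also gives a flag $U_0\subset U_1\subset\dots\subset U$, with steps of dimension one, such that
$$U_{j+1}\subset L_j:=L(U_j).$$
Induction along the list shows that $L(\Lambda)$ and each $L_j$ are closed under every $\partial/\partial\theta_i$. They contain $y_1,\dots,y_p$, so they are also closed under every $\partial_i$.

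**Theorem 11 (Ax, 1971, Theorem 3)** *Let $g_1,\dots,g_n$ be real analytic germs that are linearly independent over $\mathbb Q$ modulo constants. For any further tuple $h$ of germs,*
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(g,e^g,h)\ \ge\ n+\operatorname{rank}(g,h),$$
*where the rank is that of the Jacobian matrix over $\mathcal M$.*

Ax states this without $h$. The version above follows because a germ that raises the Jacobian rank also raises the transcendence degree.

By condition 4 of Definition 3, $U$ contains no nonzero constant. Apply Theorem 11 to a basis $b$ of $U$, with $h=\theta$. Since $b$ is algebraic over $\mathbb Q(\theta,e^b)$, we conclude that
$$\theta\text{ and }e^b\text{ are algebraically independent over }\mathbb R.\tag{3}$$
In particular, $L\cap\mathbb R=\mathbb Q$, and every real constant in $\overline L$ is an algebraic number. Also, $L_j$ is algebraically closed in $L_{j+1}$, which is an increasing union of purely transcendental extensions of it.

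### 5.2 The Structure of What Has Been Observed

**Definition 12 (admissible field)** *A field $K\subseteq L$ is* admissible of rank $r$ *if it contains $y_1,\dots,y_r$, is closed under $\partial_1,\dots,\partial_r$, and is annihilated by $\partial_i$ for $i>r$. We associate with it the vector space*
$$V(K)=\{v\in U:\ v\in\overline K\text{ and }e^v\in\overline K\}.$$

For a derivation $X$ of $L$, define the linear map $\omega_X:U\to L$ by
$$\omega_X(u)=X(e^u)/e^u-X(u).$$
It measures the failure of the chain rule for $X$. If $\omega_X=0$, induction along the list of logits gives $X=\sum_iX(\theta_i)\,\partial/\partial\theta_i$, and hence $X=\sum_iX(y_i)\partial_i$.

The $L$-linear map $X\mapsto(Xy_1,\dots,Xy_p,\omega_X)$ is therefore injective. By (3), its domain and its target both have dimension $p+\dim U$ over $L$, so it is bijective. For a linear map $\mu:U\to L$, let $X_\mu$ be the derivation that annihilates every $y_i$ and has $\omega_{X_\mu}=\mu$. Every derivation of $L$ has a unique expression $\sum_ic_i\partial_i+X_\mu$.

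The next lemma uses the method of Ax (1971) and Rosenlicht (1976).

**Lemma 13 (dimension formula)** *Let $K$ be admissible of rank $r$. Then $X_\mu$ annihilates $K$ if and only if $\mu$ vanishes on $V(K)$. Moreover,*
$$\operatorname{trdeg}K=r+\dim V(K).$$
*If $K'$ is also admissible, then so is $KK'$, and $V(KK')=V(K)+V(K')$.*

**Proof** Let $\mathcal N=\{\mu:X_\mu K=0\}$, a vector space over $L$. The identity $[Y,X]z/z=Y(Xz/z)-X(Yz/z)$ gives $[\partial_i,X_\mu]=X_{\partial_i\circ\mu}$. Since $\partial_iK\subseteq K$, the space $\mathcal N$ is closed under $\mu\mapsto\partial_i\circ\mu$.

Represent each $\mu$ by its values on a basis of $U$, and take the reduced echelon basis of $\mathcal N$. Any derivative of a basis row lies in $\mathcal N$ and vanishes in all pivot columns, so it is zero. The entries are thus constants, and hence rational. It follows that $\mathcal N$ is the annihilator of a subspace $V'\subseteq U$.

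The derivations annihilating $K$ are exactly those of the form $\sum_{i>r}c_i\partial_i+X_\mu$ with $\mu\in\mathcal N$. They form a space whose dimension is the transcendence degree of $L$ over $K$. This gives $\operatorname{trdeg}K=r+\dim V'$. These derivations also annihilate $\overline K\cap L$, so $V(K)\subseteq V'$.

Conversely, let $v\in V'$ and $z=e^v$. Every $K$-derivation of $K(v,z)$ extends to $L$, so $dz/z=dv$ as differentials over $K$. Suppose that $z$ is transcendental over $K$. This relation then forces $K(v,z)$ to be a function field in one variable. At a zero of $z$, the form $dz/z$ has a nonzero residue while $dv$ has residue zero, a contradiction. So $z$ is algebraic over $K$. Then $dv=0$, and $v$ is algebraic as well. Hence $V'=V(K)$.

The compositum $KK'$ is admissible, with the larger of the two ranks. A derivation annihilates it exactly when it annihilates both fields, which gives the last claim. ■

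**Lemma 14 (exponential tower)** *Let $K$ be admissible, $V=V(K)$ and $I_0=\overline K\cap L_0$. Then $\overline K\cap L=I_0(e^V)$.*

**Proof** Put $I_j=\overline K\cap L_j$ and $V_j=V\cap U_j$. The field $I_j$ is admissible of the same rank as $K$. By (3), $e^v$ is algebraic over $L_j$ only if $v\in U_j$, so $V(I_j)=V_j$. We show that $I_{j+1}=I_j(e^{V_{j+1}})$.

If $V_{j+1}=V_j$, then $I_{j+1}$ is algebraic over $I_j$ by Lemma 13. It therefore lies in $L_j$ and equals $I_j$.

Otherwise choose $v\in V_{j+1}\setminus V_j$. Then $L_{j+1}=\bigcup_nL_j(e^{v/n})$, with $e^v$ transcendental over $L_j$. By Lemma 13, $I_{j+1}$ is algebraic over $I_j(e^v)$. Since $I_j$ is algebraically closed in $L_j$, the field $I_j(e^{v/n})$ is algebraically closed in $L_j(e^{v/n})$. Thus $I_{j+1}=\bigcup_nI_j(e^{v/n})$. ■

### 5.3 Reduction to One Small Field

The field $L_0$ has small transcendence degree, but it contains roots $e^{u/n}$ of every order. We now show that a single moderate order suffices, however long the sequence is. This is where integer coefficients are needed.

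By (3), each element of $\mathbb Q[\theta,e^U]$ is a unique linear combination of monomials $\theta^\alpha e^u$. For a prime $q$, let $\nu_q$ be the least $q$-adic valuation of its coefficients. By Gauss's lemma, $\nu_q$ extends to a valuation of $L$. Say that $a\in L$ *has denominator $n$* if $\nu_q(na)\ge0$ for every prime $q$.

For a gate with $l\le k$ logits, the coefficients of $\sum_ie^{u_i}$ are positive integers that sum to $l$. Their greatest common divisor divides $l$, so every gate output has denominator $k!$. An integer polynomial of degree $d$ in $\theta$ and gate outputs therefore has denominator $(k!)^d$. In particular,
$$\text{every element of }\Lambda\text{ has denominator }N_0=(k!)^D.\tag{4}$$
The following estimates are proved in the appendix.

**Lemma 15 (arithmetic bounds)** *Let $T$ be a set of at most $p(k+1)$ indices that contains all basic ones. Let $U_T$ be the span of the logits of the scores in $T$, and let $b_1,\dots,b_n$ be a basis chosen among these logits.*

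*(a) There is a moderate positive integer $N_T$ with $N_T(\Lambda\cap U_T)\subseteq\sum_i\mathbb Zb_i$. Each logit of a score in $T$ has moderate coordinates in this basis.*

*(b) For $t\in T$ and $|\alpha|\le p+k|T|$, the derivative $\partial^\alpha f_t$ is a ratio of integer polynomials of degree $\kappa^{O(1)}$ in $\theta$ and the gate outputs of the scores in $T$.*

*(c) There is a moderate positive integer $N_1$ with the following property. For every linear $\mu:U\to\mathbb Q$ with $\mu(\Lambda_0)\subseteq\mathbb Z$, the elements $X_\mu\theta_i$ and $X_\mu(e^\lambda)/e^\lambda$, $\lambda\in\Lambda_0$, have denominator $N_1$.*

Set $N=N_0N_1$. The small field is
$$L^\sharp=L(\Lambda_0/N)\subseteq L_0.$$

**Lemma 16 (bounded roots)** *Let $K$ be admissible. Put $C=\overline K\cap L^\sharp$, $V=V(K)$ and $V_j=V\cap U_j$. Then*
$$\overline K\cap L(\Lambda)\subseteq C(e^V),\qquad V_0\subset C,\qquad V_{j+1}\subset C(e^{V_j}).$$

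**Proof** Define
$$\Lambda^*=\{\lambda\in\Lambda\cap(U_0+V):\ ge^\lambda\in\overline K\text{ for some nonzero }g\in L(\Lambda_0)\}.$$
This is a group containing $\Lambda_0$. Call the products $ge^\lambda\in\overline K$ that occur in this definition *special*.

*Step 1: special elements generate $\overline K\cap L(\Lambda)$.* The ring $\mathcal R=L_0[e^U]$ is graded by the torsion-free group $U/U_0$. Its units are its nonzero homogeneous elements.

Let $a\in\overline K\cap L(\Lambda)$. Since $\Lambda/\Lambda_0$ is free, we can write $\Lambda=\Lambda_0\oplus\Lambda_1$. By Lemma 14 and the inclusion $e^{V_0}\subset I_0$, we have $a\in I_0(e^{\Lambda_2})$ for a finitely generated group $\Lambda_2\subseteq V$ with $\Lambda_2\cap U_0=0$. Consider
$$\mathcal R_1=L(\Lambda_0)[e^{\Lambda_1}],\qquad\mathcal R_2=I_0[e^{\Lambda_2}].$$
Both are Laurent polynomial rings over fields. Both are graded subrings of $\mathcal R$, and $\mathcal R$ is a free module over each.

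Write $a=P_i/Q_i$ in lowest terms in $\mathcal R_i$. Expanding in a basis of $\mathcal R$ over $\mathcal R_i$ shows that $Q_i$ generates the ideal $\{Q\in\mathcal R:aQ\in\mathcal R\}$. The pairs $(P_1,Q_1)$ and $(P_2,Q_2)$ therefore differ by a homogeneous factor. Divide them by corresponding nonzero homogeneous components of $Q_1$ and $Q_2$, which are units of the respective rings. The two pairs now coincide. Their nonzero homogeneous components lie in $\mathcal R_1\cap\mathcal R_2$, so they are special. This completes Step 1.

It follows that $\overline K\cap L(\Lambda)\subseteq L(\Lambda^*)$. The left side contains $V$, and $U_0\subset L(\Lambda_0)$. Therefore
$$\Lambda^*\subseteq U_0+V\subset L(\Lambda^*).\tag{5}$$

*Step 2: $\Lambda^*\subseteq\Lambda_0/N+V$.* Let $\mu:U\to\mathbb Q$ be linear, with $\mu(V)=0$ and $\mu(\Lambda_0)\subseteq\mathbb Z$. By Lemma 13, $X=X_\mu$ annihilates $\overline K\cap L$.

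Suppose that $A\subseteq U$ is a group such that all $X\theta_i$ and all $X(e^\lambda)/e^\lambda$, $\lambda\in A$, have denominator $N_1$. Termwise differentiation gives $\nu_q(N_1XQ)\ge\nu_q(Q)$ for $Q\in\mathbb Q[\theta,e^A]$. Hence $Xg/g$ has denominator $N_1$ for every nonzero $g\in L(A)$.

By Lemma 15(c), this observation applies to $A=\Lambda_0$. For a special element $ge^\lambda$ we have $X(e^\lambda)/e^\lambda=-Xg/g$, so it also applies to $A=\Lambda^*$.

Now take a nonzero $\lambda\in\Lambda^*$. By (5), $X\lambda/\lambda$ has denominator $N_1$, and by (4), $X\lambda$ has denominator $N$. The rational number $\mu(\lambda)=X(e^\lambda)/e^\lambda-X\lambda$ thus lies in $\mathbb Z/N$, the set of integer multiples of $1/N$.

The image of $\Lambda_0$ is a full lattice in $(U_0+V)/V$, and the maps $\mu$ induce all elements of its dual lattice. Hence $N\lambda\in\Lambda_0+V$.

*Step 3: conclusion.* By Step 2, a special element has the form $(ge^u)e^v$ with $u\in\Lambda_0/N$ and $v\in V$. Its first factor lies in $\overline K\cap L^\sharp=C$. Together with Step 1, this proves the first inclusion. The second holds because $U_0\subset L^\sharp$.

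Finally, an element of $V_{j+1}$ lies both in $C(e^V)$ and in $L_j$. By (3), the exponentials of a basis of a complement of $V_j$ in $V$ are algebraically independent over $L_j$. Since $C(e^{V_j})\subseteq L_j$, the element lies in $C(e^{V_j})$. ■

Say that a field embedding $\varphi$ *respects exponentials on $V$* if, for all $v\in V$, the image $\varphi(v)$ is an analytic germ and $\varphi(e^v)=e^{\varphi(v)}$.

**Corollary 17 (rigidity)** *In Lemma 16, suppose that $K\subseteq L(\Lambda)$. Then $C(e^V)$ contains $K$ and $V$. Two embeddings of $C(e^V)$ into $\overline{\mathcal M}$ that agree on $C$ and respect exponentials on $V$ are equal.*

**Proof** The inclusions follow from Lemma 16. The embeddings agree on $V_0\subset C$. If they agree on $V_j$, they agree on $C(e^{V_j})$, and hence on $V_{j+1}$. ■

### 5.4 The Halving Argument

Let $K^{(t)}$ be the field generated by $y_1,\dots,y_{r_t}$ and all derivatives $\partial^\alpha f_t$, including $f_t$ itself. It is admissible of rank $r_t$ and lies in $L(\Lambda)$. Define
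$$K_t=K^{(1)}\cdots K^{(t)},\qquad W_t=V(K_t)=\sum_{i\le t}V(K^{(i)}),\qquad C^{(t)}=\overline{K^{(t)}}\cap L^\sharp,$$
where the formula for $W_t$ comes from Lemma 13. Let $C_t$ be the relative algebraic closure of $C^{(1)}\cdots C^{(t)}$ in $L^\sharp$. We set $K_0=C_0=\mathbb Q$.

Call $t$ a *jump* if $C_t\ne C_{t-1}$. A jump raises the transcendence degree, so there are at most $p(k+1)$ jumps. Every basic index $t$ is a jump, because $f_t\in C_t$ and $\partial_{r_t}f_t=1$, whereas $\partial_{r_t}$ annihilates $C_{t-1}$.

Put $M_t=C_t(e^{W_t})$. Corollary 17, applied to each $K^{(i)}$, gives
$$K_t\cup W_t\subseteq M_t\subseteq\overline{K_t}.\tag{6}$$
Consider the group
$$\Gamma_t=\{\gamma\in\operatorname{Aut}(\overline{K_t}/K_t):\ \gamma W_t=W_t\text{ and }\gamma(e^v)=e^{\gamma v}\text{ for all }v\in W_t\}.$$
Let $\Gamma_t^0$ be the subgroup fixing $C_t$ pointwise. By Corollary 17, its elements fix $M_t$ pointwise. Conversely, by (6), every automorphism fixing $M_t$ pointwise belongs to $\Gamma_t^0$. Thus
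$$\Gamma_t^0=\operatorname{Aut}(\overline{K_t}/M_t).\tag{7}$$
Our potential is the index $n_t=[\Gamma_t:\Gamma_t^0]$. It counts the distinct restrictions of elements of $\Gamma_t$ to $C_t$.

**Lemma 18 (size of the potential)** *Every $n_t$ is moderate.*

**Proof** Let $T$ be the set of all jumps, and let $K'$ be the compositum of the fields $K^{(i)}$ with $i\in T$ and $i\le t$. Then $C_t$ is algebraic over $K'$. Since $K'\subseteq L(U_T)$, its transcendence degree is at most $d=p+k|T|$.

Basic indices are jumps, so $K'$ is generated by the derivatives of the scores $f_i$ with $i\in T$ and $i\le t$. If the derivatives of order $j+1$ are algebraic over those of order at most $j$, then so are all higher derivatives. Hence $K'$ has a transcendence basis $g$ consisting of derivatives of order at most $d$.

With the notation of Lemma 15, put $z_i=e^{b_i/(NN_T)}$. The variables $\theta,z$ are algebraically independent, and $L^\sharp\subseteq\mathbb Q(\theta,z)$. By part (a), the exponential of each logit of a score in $T$ is a Laurent monomial in $z$ with moderate exponents. By part (b), each member of $g$ has moderate degree in $\theta,z$.

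Lemma 5 now shows that $[C_t(g):\mathbb Q(g)]$ is moderate. This degree bounds $n_t$, because $\Gamma_t$ fixes $g$. ■

Elements of $L$ are quotients of analytic functions on all of $\mathbb R^p$, and $\sigma_t$ is a local diffeomorphism. Therefore $\sigma_t^*a=a\circ\sigma_t$ defines a field embedding $L\to\mathcal M$. It respects exponentials on $U$.

**Lemma 19 (competitors are group elements)** *For each $t\ge2$, some $\gamma_t\in\Gamma_{t-1}$ agrees with $\sigma_t^*$ on $\overline{K_{t-1}}\cap L$.*

**Proof** Write $K=K_{t-1}$, $W=W_{t-1}$ and $r=r_{t-1}$. By (2), $\sigma_t^*$ fixes $f_1,\dots,f_{t-1}$, which include $y_1,\dots,y_r$. If it fixes $a\in K$, pulling back the identity $da=\sum_{i\le r}(\partial_ia)\,dy_i$ shows that it fixes each $\partial_ia$. It therefore fixes $K$ pointwise. Its restriction to $\overline K\cap L$ extends to an automorphism $\gamma_t$ of $\overline K$ over $K$.

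Let $v\in W$ and $v'=v\circ\sigma_t$. Both $v'$ and $e^{v'}$ lie in $\overline K$. Suppose that $v'\notin W+\mathbb R$. Apply Theorem 11 to $v'$ together with a basis of $W$, taking $h=(y_1,\dots,y_r)$. This gives $\operatorname{trdeg}K\ge r+\dim W+1$, contrary to Lemma 13.

Thus $v'=w+\beta$ with $w\in W$ and $\beta\in\mathbb R$. Both $\beta$ and $e^\beta$ lie in $\overline K$, so they are algebraic numbers. By the Hermite–Lindemann theorem, the exponential of a nonzero algebraic number is transcendental. Hence $\beta=0$.

We conclude that $\gamma_tW\subseteq W$, with equality by dimension. Also $\gamma_t(e^v)=e^{v'}=e^{\gamma_tv}$. ■

**Lemma 20 (halving)** *If $t\ge2$ is not a jump, then $n_t\le n_{t-1}/2$.*

**Proof** Here $C_t=C_{t-1}$ and $r_t=r_{t-1}$. An element of $\Gamma_t$ preserves $\overline{K_{t-1}}$. It also preserves $W_{t-1}$, which consists of those $v\in W_t$ with $v,e^v\in\overline{K_{t-1}}$. Restriction thus maps $\Gamma_t$ onto a subgroup $\Gamma'\subseteq\Gamma_{t-1}$.

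We first show that $\Gamma_{t-1}^0\subseteq\Gamma'$. Write $W_t=W_{t-1}\oplus W'$, so that $M_t=M_{t-1}(e^{W'})$. By Lemma 13, $K_t$ has transcendence degree $\dim W'$ over $K_{t-1}$. In view of (6), the exponentials of a basis of $W'$ are algebraically independent over $\overline{K_{t-1}}$.

Every element of $\Gamma_{t-1}^0$ consequently extends to $\overline{K_{t-1}}(e^{W'})$, fixing $e^{W'}$ pointwise, and then to $\overline{K_t}$. This extension fixes $M_t$, so it lies in $\Gamma_t$ by (7). The inclusion follows. Counting restrictions to $C_t=C_{t-1}$ now gives
$$n_t=[\Gamma':\Gamma_{t-1}^0],\qquad n_{t-1}=[\Gamma_{t-1}:\Gamma']\,n_t.$$

It remains to show that $\Gamma'$ is a proper subgroup. Suppose that the element $\gamma_t$ of Lemma 19 is the restriction of some $\gamma\in\Gamma_t$. Then $\gamma$ and $\sigma_t^*$ agree on $C_{t-1}=C_t\supseteq C^{(t)}$. Both respect exponentials on $V(K^{(t)})$, so by Corollary 17 they agree on $K^{(t)}$. Hence $f_t\circ\sigma_t=\gamma f_t=f_t$, contradicting (2). ■

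**Proof of Theorem 8** The score $f_1$ is nonconstant, so the first index is a jump. There are at most $p(k+1)$ jumps. By Lemmas 18 and 20, a jump $t$ is followed by at most $\log_2n_t\le\kappa^{O(1)}$ consecutive indices that are not jumps. Thus $s\le\kappa^{O(1)}$. ■

## 6. Limits of the Coverage Guarantee

The next result shows that the main hypotheses of Corollary 9 cannot simply be dropped. Part (a) is standard, and part (b) adapts a construction of Dong et al. (2021) and Li et al. (2022).

**Theorem 21 (non-achievable coverage)** *Let $P$ be uniform on $\{0,1\}^n$. In each case below, any strategy that has zero risk for all targets in the model has coverage at most $m/2^n$ at the stated targets.*

*(a) Binary labels, scores $w\cdot x+b$, and the open set of targets whose scores are all positive.*

*(b) Exact soft labels, scores $a_0+a_1\max(0,w\cdot x+b)$, and the open set of targets with $a_0>0$ and $w\cdot x+b<0$ for all $x$.*

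*(c) Exact soft labels, scores $a_0+\sum_{j=1}^na_j\phi(w_j\cdot x+b_j)$ with $\phi$ the sigmoid, and targets with $a_0=1$ and $a_1=\dots=a_n=0$.*

**Proof** Let $z$ be an unseen vertex. It suffices to find a parameter that produces the same observations as the target at every other vertex and has a negative score at $z$. The strategy must then reject $z$.

The Hamming distance $d(x,z)$ is affine in $x$. In case (a), use the score $d(x,z)-1/2$. In case (b), use $a_0-2a_0\max(0,1-d(x,z))$.

For case (c), consider the functions $1$ and $\phi(d+\ln j)=je^d/(1+je^d)$, $1\le j\le n$. A nontrivial linear combination of them is a nonzero rational function of $e^d$ with numerator of degree at most $n$. It cannot vanish at all of $d=0,\dots,n$, so the evaluation matrix at these points is invertible. Some combination therefore equals $-1$ at $d=0$ and $1$ at $d=1,\dots,n$. Substitute $d=d(x,z)$. ■

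Part (c) also shows why the learner must know the architecture. A teacher padded with idle units can be an exceptional target of the larger network.

## 7. Related Work

Learning without errors was introduced by Rivest and Sloan (1988), and its online form by Li et al. (2008). El-Yaniv and Wiener (2010) placed it at one end of the risk-coverage trade-off and proved the optimality of CSS. For binary labels, its rejection rate was later analyzed through version space compression (Wiener et al., 2015) and the star number (Hanneke, 2016). Jiang (2026) determined, up to constants, the minimax risk at every relative price of errors and rejections. These results concern binary feedback, to which Theorem 21(a) applies.

Phuong and Lampert (2019) analyzed the benefit of soft labels for linear and deep linear classifiers. For nonlinear models, the closest quantity is the eluder dimension. Its classical bounds cover linear and generalized linear classes (Russo and Van Roy, 2013), and exponential lower bounds hold for ReLU units (Dong et al., 2021; Li et al., 2022). Karpinski and Macintyre (1997) proved polynomial VC bounds for sigmoid networks. Those bounds control the error rate, but do not identify points at which no error is possible. We know of no earlier polynomial bound on $E(\theta^*)$ for general sigmoid or attention architectures.

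Sontag (2002) showed that $2p+1$ generic experiments identify an analytic system up to equivalence. Related counts for generic or suitably random measurements appear in Breiding et al. (2021) and Alberti et al. (2026). Our quantifiers are different: the target is generic and the inputs are arbitrary. The closest precedent for this viewpoint is the work of Király et al. (2015) on which entries of a generic low-rank matrix are determined by a given set of entries. Fefferman (1994) and Vlačić and Bölcskei (2021) study the recovery of tanh networks from the entire function they compute.

Halving by subgroup indices appears in the analysis of integer lattices by Helmbold et al. (1992). Comparing transcendence degree with the linear dimension of exponents, as in Lemma 13, is standard in the model theory of exponential equations (Kirby, 2009). Marcotte and Bruna (2026) apply the Ax–Schanuel theorem to attention networks for a different purpose, universal interpolation.

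## 8. Concluding Remarks

With exact soft labels, almost every target in a softmax network can be learned perfectly from polynomially many examples, under every distribution. The exponential price of certainty is confined to a null set of weights.

Several questions remain open. Our proof uses exact scores and gives no bound on the precision needed in their place. Do polynomially many bits per score suffice? Evaluating CSS requires deciding whether some parameter fits the sample and gives the test point a prescribed sign, and we offer no efficient procedure for this. Normalization layers introduce square roots, which Definition 3 does not allow. Finally, we have not optimized the exponent $c$. Theorem 6 suggests asking whether standard architectures admit a bound nearly linear in the number of weights.

## Appendix A

**Proof of Lemma 10** The real analytic set $\{(\theta,\theta'):F(\theta)=F(\theta')\}$ is a countable union of analytic submanifolds (see Bierstone and Milman, 1988). By Sard's theorem, almost every $\theta$ is a regular value of the first projection on each of them. At almost every $\theta$, the Jacobian of $F$ also has its maximal rank $r$.

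Fix such a $\theta$, and let $F(\theta')=F(\theta)$. A local section of the projection gives an analytic map $\tau$ with $\tau(\theta)=\theta'$ and $F\circ\tau=F$. Choose a tuple $y$ of $r$ components of $F$ whose differentials are independent at $\theta$. Since $y\circ\tau=y$, they are independent at $\theta'$ as well.

The rank of $F$ never exceeds $r$, so $F=\Psi(y)$ near $\theta'$ for some analytic $\Psi$. Composing with $\tau$ gives the same formula near $\theta$. Complete $y$ to charts $(y,w)$ at $\theta$ and $(y,w')$ at $\theta'$, with $w(\theta)=w'(\theta')=0$. Then $\sigma=(y,w')^{-1}\circ(y,w)$ has the required properties. ■

**Proof of Lemma 15** Let $\mathcal A_T$ be the ring generated over $\mathbb Z$ by $\theta$ and the gate outputs of the scores in $T$. The *weight* of a polynomial is the sum of the absolute values of its coefficients. Degrees and weights of elements of $\mathcal A_T$ refer to a chosen polynomial representation.

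Let $G$ be the product of the sums $\sum_ie^{u_i}$ over all gates of the scores in $T$. As an element of $\mathbb Z[\theta,e^\Lambda]$, it has weight at most $2^{k|T|}$. The same is true of its product with any of their gate outputs. Consequently, if $a\in\mathcal A_T$ has degree at most $d\le\kappa^{O(1)}$ and moderate weight, then
$$G^da\in\mathbb Z[\theta,e^\Lambda]\text{ has moderate weight.}\tag{8}$$

(a) By (8), the coefficient vectors of $G^Db_1,\dots,G^Db_n$ have moderate integer entries. They are linearly independent and $n\le k|T|$, so they have a nonzero moderate $n\times n$ minor $\eta$.

Let $\lambda\in\Lambda\cap U_T$. The element $N_0G^D\lambda$ lies in $\mathbb Q[\theta,e^\Lambda]$, and by (4) its coefficients are integers. By Cramer's rule, the coordinates of $\lambda$ are integer multiples of $1/(N_0\eta)$. Take $N_T=N_0|\eta|$. If $\lambda$ is a logit of a score in $T$, then (8) and Cramer's rule also show that its coordinates are moderate.

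(b) For any derivation $X$ and any gate,
$$Xa_j=a_j\Big(\xi_j-\sum_ia_i\xi_i\Big),\qquad\xi_i=Xu_i+\omega_X(u_i).\tag{9}$$
Suppose that each $X\theta_i$ is an integer and that $\omega_X$ takes integer values on the logits of the scores in $T$. Induction over the gates of each score, using (9), shows that $X$ preserves $\mathcal A_T$ and raises degrees by at most $k(D+1)$.

For $X=\partial/\partial\theta_i$, the same induction bounds the weight of each $Xa_j$ by $((k+1)DH)^k$. Hence $\Delta\in\mathcal A_T$ has degree $\kappa^{O(1)}$ and moderate weight. By the cofactor formula, each derivation $\Delta\partial_i$ preserves $\mathcal A_T$ and raises degrees by $\kappa^{O(1)}$. The claim follows by iterating
$$\partial_i\Big(\frac Q{\Delta^l}\Big)=\frac{\Delta\,(\Delta\partial_iQ)-l\,Q\,(\Delta\partial_i\Delta)}{\Delta^{l+2}}.$$

(c) Take $T$ to be the set of basic indices, so that $U_T=U_0$. Apply (8) to $\Delta$, and let $\beta$ be a nonzero coefficient of $G^d\Delta$. For every prime $q$,
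$$\nu_q(\Delta)\le\nu_q(G^d\Delta)\le\nu_q(\beta).$$
Thus $1/\Delta$ has the moderate denominator $|\beta|$.

Put $Y=X_\mu-\sum_iX_\mu(\theta_i)\,\partial/\partial\theta_i$. Then $Y\theta_i=0$ and $\omega_Y=\mu$, so the degree estimate following (9) applies to $Y$. Moreover,
$$\Delta X_\mu=\Delta Y-\sum_iY(y_i)\,\Delta\partial_i.$$
Let $u$ be a logit of a basic score. It follows that $\Delta X_\mu\theta_i$ and $\Delta X_\mu(e^u)/e^u=\Delta X_\mu u+\mu(u)\Delta$ belong to $\mathcal A_T$. Their degrees are at most some $d'\le\kappa^{O(1)}$ that does not depend on $\mu$. They therefore have denominator $(k!)^{d'}$.

The map $\lambda\mapsto X_\mu(e^\lambda)/e^\lambda$ is linear, and by part (a), $N_T\Lambda_0$ lies in the integer span of these logits. We may take $N_1=(k!)^{d'}|\beta|N_T$. ■
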